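# A Short Convergence Proof for Dynamic Contour Annealing under Weak Reversibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Storvik's algorithms for Bayesian contour detection alternate a Metropolis change of the contour with a move of a position node along it. His main result states that simulated annealing of this kind, on a finite set of contours and with slow logarithmic cooling, converges in probability to the global minima of the energy. The proof is a reduction to Hajek's theorem.

We give a short proof from first principles, for temperatures that decrease to zero. It needs no mixing estimate, no aperiodicity and no decomposition of the energy landscape. We assume that the chain is weakly reversible, which follows from a condition used tacitly in the original proof. Some such addition is unavoidable: an example with four contours satisfies all the stated assumptions and converges to the wrong energy level. Storvik's theorem on sampling at a fixed temperature is proved with no added assumption.

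## 1 Introduction

In Bayesian image analysis, the contour of an object is often estimated by minimizing an energy. Storvik [10] does this by simulated annealing on contours with a varying number of nodes. A marked node travels along the contour, and changes are proposed where it stands. The resulting Markov chain is in general not reversible. It may be periodic, and its stationary distribution at a given temperature need not be a Gibbs distribution.

The main result of [10], its Theorem 2, asserts convergence to the global minima. It is deduced from Hajek [5], and the difficulty lies in Hajek's inductive analysis of exits from nested "cups" of the energy. The shorter classical proofs (Geman and Geman [4], Mitra et al. [8], Anily and Federgruen [1]) show that the chain forgets its initial state, which a periodic chain does not do.

The present proof rests on the observation that forgetting is unnecessary. Let $v$ be the limit of the stationary distributions at zero temperature. A chain started from $v$ at a late time keeps a distribution close to $v$ for ever. A point mass in the support of $v$ is bounded by a multiple of $v$. Hence, after a single late visit to that support, the chain is found there with high probability at each later time. Slow cooling is needed only to produce this one visit.

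We also correct the statement. Theorem 2 of [10] is false as written, because its proof assumes that the position node can always be moved while the contour is kept. We prove the full conclusion under weak reversibility, which follows from that tacit assumption. Under the written assumptions alone, we determine where the chain does concentrate.

Section 2 describes the algorithms and the earlier methods of proof. Section 3 states the results. Section 4 applies them to the algorithm implemented in [10] and to the counterexample, and Section 5 gives a summary. The theorems are proved in the appendix.

## 2 Background

Let $\Omega$ be a finite set of contours, $U$ a real function on $\Omega$, and $\Omega^M$ the set of its global minima. The algorithms of [10] run on

$$\Omega^*=\{(x,p);\ x\in\Omega,\ p \text{ a node of } x\}.$$

We write $i,j,k$ for states in $\Omega^*$, and $U(i)=U(x)$ when $i=(x,p)$. The state at time $s$ is $X^*(s)$ and its contour is $X(s)$. The initial state is arbitrary.

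Two stochastic matrices on $\Omega^*$ are given. The matrix $Q=(q_{ij})$ proposes changes. The matrix $R=(r_{ij})$ moves only the position, so it has one diagonal block $R_x$ for each contour. Given acceptance probabilities $\alpha_{ij}$, put

$$(1)\quad M(i,j)=q_{ij}\alpha_{ij}\quad (j\ne i),\qquad M(i,i)=1-\sum_{j\neq i}q_{ij}\alpha_{ij}.$$

One iteration has transition matrix $MR$.

**Algorithm 1 (simulation).** Fix $T>0$, and let $\pi^*(x,p)$ be the distribution proportional to $e^{-U(x)/T}/|x|$, where $|x|$ is the number of nodes. For $q_{ij}>0$, use the rule of Hastings [6],

$$(2)\quad \alpha_{ij}=\sigma_{ij}\,\frac{\pi^*(j)q_{ji}}{\pi^*(i)q_{ij}+\pi^*(j)q_{ji}},$$

where the numbers $\sigma_{ij}=\sigma_{ji}>0$ are such that $\alpha_{ij}\le1$.

**Algorithm 2 (annealing).** At time $s$, use

$$(3)\quad \alpha_{ij}=e^{-\beta\,(U(j)-U(i))^+}$$

with $\beta=\beta_s=1/T(s)$. We write $M_\beta$ for the matrix (1) and $P_\beta=M_\beta R$.

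The shortest route to annealing theorems known to us has three parts.

1. The stationary distributions are shown to have summable increments. Anily and Federgruen [1] obtain this from the analytic form of the transition probabilities.
2. Their limit is shown to lie on the global minima. Faigle and Kern [3] prove this by induction for weakly reversible chains.
3. Weak ergodicity is established through contraction coefficients. A telescoping estimate then turns it into convergence (Isaacson and Madsen [7]).

The third part can fail for Algorithm 2. Suppose that the contours follow the pixel sides, that $Q$ keeps the position, and that $R$ advances it by one node. The position then alternates between the two colours of a chessboard colouring of the pixel corners, and the initial colour is never forgotten. More general theories are considerably longer. Besides Hajek [5], they include the multiscale estimates of Tsitsiklis [12] and the description of recurrent and periodic classes by Niemiro and Pokarowski [9].

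We keep the idea of [1] and the telescoping estimate. The limit is located by balancing flows across a cut, an idea of Connors and Kumar [2]. The simplification is to replace the ergodicity argument by one visit to one state, together with the bound of a point mass by an invariant vector, a device familiar from homogeneous chains. No result of these papers is assumed.

## 3 A direct approach to convergence

### 3.1 Transition probabilities

Suppose that $Q$ keeps the position. For $i=(x,p)$ and $j=(y,p')$ with $y\ne x$, the probability $P_\beta(i,j)$ is then a constant in $[0,1]$ times (3). For $y=x$ it equals $M_\beta(i,i)r_{ij}$, where

$$M_\beta(i,i)=q_{ii}+\sum_k q_{ik}\bigl(1-e^{-\beta(U(k)-U(i))^+}\bigr).$$

This is nondecreasing in $\beta$, and is either zero for all $\beta>0$ or positive for all $\beta>0$.

The relation $P_\beta(i,j)>0$ therefore does not depend on $\beta>0$. When it holds we call $i\to j$ an *arc*, of *height* $\max\{U(i),U(j)\}$. A *path* is a sequence of consecutive arcs. By the formulas above, there is a constant $\kappa\in(0,1]$ such that, for all arcs and all $\beta\ge1$,

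$$(4)\quad \kappa\, e^{-\beta(U(j)-U(i))^+}\le P_\beta(i,j)\le e^{-\beta(U(j)-U(i))^+}.$$

Put $N=|\Omega^*|$ and $\Delta=\max U-\min U$. Since $P_\beta\ge e^{-\beta\Delta}QR$ entrywise, $P_\beta$ is irreducible whenever $QR$ is.

### 3.2 Convergence for simulation and MAP estimation

**Theorem 1** *Let $X^*$ be generated by Algorithm 1, and suppose that:*

1. *$QR$ is irreducible and aperiodic.*
2. *$q_{ij}>0$ implies $q_{ji}>0$.*
3. *$R$ is doubly stochastic.*

*Then the distribution of $X^*(s)$ tends to $\pi^*$.*

This is Theorem 1 of [10], without its requirement that $Q$ keep the position. It is an instance of the standard fact that a product of kernels preserving a distribution also preserves it (Hastings [6], Tierney [11]). We include it for completeness. The main result concerns annealing.

**Theorem 2** *Let $X^*$ be generated by Algorithm 2, and suppose that:*

1. *$QR$ is irreducible.*
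2. *$q_{ij}>0$ implies $q_{ji}>0$.*
3. *$q_{ij}>0$ implies that $i$ and $j$ have the same position node.*
4. *Every block $R_x$ is irreducible.*
5. *$T(s)$ is nonincreasing with limit $0$, and $T(s)\ge c/\log(s+1)$ for $s\ge1$, where $c>0$ and $c\ge N\Delta$.*

*Then the following hold.*

*(a) The stationary distribution of $P_\beta$ has a limit as $\beta\to\infty$. If $G$ is the support of this limit, then $\Pr[X^*(s)\in G]\to1$.*

*(b) Suppose also that the chain is weakly reversible:*

$$(5)\quad \text{for each arc } i\to j \text{ there is a path from } j \text{ to } i \text{ on which } U\le\max\{U(i),U(j)\}.$$

*Then $G=\{(x,p);\ x\in\Omega^M\}$. Consequently $\Pr[X(s)\in\Omega^M]\to1$, and $\Pr[X(s)=x]\to0$ for every $x$ that is not a local minimum.*

*(c) Condition (5) holds if the contour can be retained in every state:*

$$(6)\quad \text{for each } i,\text{ either } q_{ii}>0 \text{ or } q_{ik}>0 \text{ for some } k \text{ with } U(k)>U(i).$$

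Assumptions 1–5 are those of [10], with an explicit value for "$c$ large enough". Monotonicity of $T$ is required there in the text before the theorem, and the limit $0$ is required when Hajek's theorem is invoked.

Condition (6) is the tacit assumption of [10]. The proof there counts $(x,p')$ as a neighbour of $(x,p)$ whenever $R$ allows that move, and then needs a positive lower bound for its probability. Such a bound exists exactly when (6) holds. Condition (5) is Hajek's weak reversibility for the moves that the chain can actually make. Part (b) thus covers every case in which the reduction to Hajek's theorem is valid.

Hajek's theorem also gives a better constant than $N\Delta$. This is not claimed in Theorem 2 of [10], but it can be recovered by changing one step of our proof.

**Theorem 3** *Suppose that assumptions 1–4 of Theorem 2 and condition (5) hold. Let $d$ be the least number such that from every state $i$ some path with $U\le U(i)+d$ leads to a global minimum. If $T(s)$ is nonincreasing with limit $0$ and $\sum_s e^{-d/T(s)}=\infty$, then Algorithm 2 satisfies $\Pr[X(s)\in\Omega^M]\to1$.*

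This is the sufficiency half of Hajek's criterion for the present chain. In particular, $c\ge d$ is enough under (5).

## 4 Applications

We apply Theorem 2(a) to two cases in which the stationary distribution can be written down.

Suppose first that assumptions 1–5 hold, that $Q$ is symmetric and that $R$ is doubly stochastic. The last two properties are stated in Section 3.4 of [10] for the algorithm used on the ultrasound and Magnetic Resonance images. The vector

$$w_\beta(i)=e^{-\beta(U(i)-\min U)}$$

is preserved by $M_\beta$ through detailed balance. It is preserved by $R$ because it is constant on each block. Its limit is the indicator of the states of least energy, so $\Pr[X(s)\in\Omega^M]\to1$, with no need to check (5) or (6). In this case Steps 2 and 3 of the appendix make up the whole proof.

The second case shows that assumptions 1–5 alone do not give convergence to $\Omega^M$. Take four quadrilaterals $x_1,x_2,x_3,x_4$ with energies $0,1,1,3$. They share three nodes, labelled $1,2,3$, and each has its own node labelled $4$. Let $R$ move the position cyclically, $1\to2\to3\to4\to1$. Let $Q$ keep the position and propose a contour uniformly from the appropriate cell below.

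| Position | from $x_1$ | from $x_2$ | from $x_3$ | from $x_4$ |
|---|---|---|---|---|
| 1 | $x_1$ | $x_3$ | $x_2$ | $x_4$ |
| 2 | $x_1$ | $x_3$ | $x_2,x_3$ | $x_4$ |
| 3 | $x_2,x_4$ | $x_1$ | $x_4$ | $x_1,x_3$ |
| 4 | $x_1$ | $x_2$ | $x_3$ | $x_4$ |

Assumptions 2–4 hold by inspection. Successive laps of $QR$ from position 1 can give the contours $x_1,x_2,x_4,x_3,x_4,x_1$, so the four states at position 1 communicate. Every state leads to position 1. Every state is also reached from there, since each row of the table contains all four contours. Hence $QR$ is irreducible.

With $\lambda=e^{-\beta}$, the following weights are invariant for $P_\beta$.

| Position | $x_1$ | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|---|
| 1 and 4 | $4\lambda$ | $2\lambda^2$ | $2+\lambda^2$ | $2\lambda^2+4\lambda^4$ |
| 2 | $4\lambda$ | $2+\lambda^2$ | $2\lambda^2$ | $2\lambda^2+4\lambda^4$ |
| 3 | $4\lambda$ | $\lambda^2$ | $2+2\lambda^2$ | $2\lambda^2+4\lambda^4$ |

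Indeed, at positions 1, 2 and 4 every proposal is accepted, and the weights are carried to those of the next position. At position 3 the contour changes according to

$$\begin{pmatrix}1-\frac{\lambda}{2}-\frac{\lambda^3}{2}&\frac\lambda2&0&\frac{\lambda^3}{2}\\ 1&0&0&0\\ 0&0&1-\lambda^2&\lambda^2\\ \frac12&0&\frac12&0\end{pmatrix},$$

which maps the last row of weights to the first.

Letting $\lambda\to0$ gives $G=\{(x_3,1),(x_2,2),(x_3,3),(x_3,4)\}$. By Theorem 2(a), for every $c\ge48$ and every schedule allowed by assumption 5,

$$\Pr[U(X(s))=1]\to1,\qquad \Pr[X(s)\in\Omega^M]\to0.$$

Condition (5) fails here because $G$ can be entered at height 1 but left only at height 3.

## 5 Summary and discussion

We have proved that Storvik's annealing algorithm, when weakly reversible and cooled slowly and monotonically to zero, converges in probability to the global minima. The tools are Cramer's rule, a telescoping sum, the divergence of the harmonic series and one balance of flows. The estimate that keeps the chain on the minima holds for every monotone schedule tending to zero. The speed of cooling matters only for reaching them.

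Without weak reversibility the algorithm can fail, even when the position node simply steps around the contour. In practice this is easily prevented. If $Q$ proposes "no change" with positive probability in every state, then (6) holds. All the arguments use the finiteness of $\Omega^*$.

## A Proof of Theorems

Vectors are rows, and $\|u\|=\sum_i|u(i)|$. Multiplication on the right by a stochastic matrix does not increase this norm.

**Proof of Theorem 1:** By (2), $\pi^*(i)q_{ij}\alpha_{ij}$ is symmetric in $i$ and $j$, so $\pi^*M=\pi^*$. Since $\pi^*$ is constant on each block and the blocks of $R$ are doubly stochastic, $\pi^*R=\pi^*$. Hence $\pi^*$ is stationary for $MR$.

The matrix $M$ is positive wherever $Q$ is, so $MR$ inherits irreducibility and aperiodicity from $QR$. A finite irreducible aperiodic chain converges to its stationary distribution. ■

**Proof of Theorem 2:** Steps 1–3 prove (a), and Step 4 proves (b).

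*Step 1: An invariant vector.* Call a finite linear combination of functions $e^{-t\beta}$, with $t$ real, an *exponential sum*. The entries of $P_\beta$ are exponential sums. Its stationary distribution $\pi_\beta$ is the unique solution of the system $\pi P_\beta=\pi$ with one fixed equation replaced by $\sum_i\pi(i)=1$. Let $D_\beta\neq0$ be the determinant of this system.

By Cramer's rule, the strictly positive vector $D_\beta^2\pi_\beta$ has exponential sums as entries. Multiply it by the power of $e^\beta$ that makes the least exponent $t$ occurring in it zero. This gives a strictly positive vector

$$(7)\quad w_\beta=v+\sum_{t\in F}e^{-t\beta}v_t,\qquad w_\beta P_\beta=w_\beta,$$

where $F\subset(0,\infty)$ is finite and $v\ne0$. As $\beta\to\infty$ we have $w_\beta\to v$. Thus $v\ge0$, $\pi_\beta\to v/\|v\|$ and $G=\{i;\ v(i)>0\}$.

*Step 2: Remaining in $G$.* Put

$$\varepsilon_s=\sum_{t\in F}e^{-t\beta_s}\|v_t\|,\qquad P_{m,n}=P_{\beta_m}\cdots P_{\beta_{n-1}},\qquad P_{n,n}=I.$$

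Since $\beta_s$ increases to infinity, $\varepsilon_s$ decreases to $0$, and

$$\|w_{\beta_s}-v\|\le\varepsilon_s,\qquad \|w_{\beta_s}-w_{\beta_{s+1}}\|\le\varepsilon_s-\varepsilon_{s+1}.$$

The invariance in (7) gives, for $n\ge m$,

$$vP_{m,n}-v=(v-w_{\beta_m})P_{m,n}+\sum_{s=m}^{n-1}(w_{\beta_s}-w_{\beta_{s+1}})P_{s+1,n}+(w_{\beta_n}-v).$$

Hence $\|vP_{m,n}-v\|\le\varepsilon_m+(\varepsilon_m-\varepsilon_n)+\varepsilon_n=2\varepsilon_m$. Since $v$ is nonnegative and vanishes outside $G$, every $g\in G$ satisfies

$$(8)\quad v(g)\sum_{j\notin G}P_{m,n}(g,j)\le\sum_{j\notin G}(vP_{m,n})(j)\le2\varepsilon_m\qquad(n\ge m).$$

*Step 3: Reaching $G$.* Fix $g\in G$ and $m\ge1$ with $\beta_m\ge1$. Let $\tau$ be the first time $s\ge m$ at which $X^*(s)=g$.

By (4) and assumption 5, each arc has probability at least $\kappa e^{-\beta_s\Delta}\ge\kappa(s+1)^{-1/N}$ at time $s\ge m$. From every state, a path of fewer than $N$ arcs leads to $g$. So, whatever the history up to time $s$, the chain is at $g$ at one of the times $s,\dots,s+N-1$ with probability at least $\kappa^N/(s+N)$. Taking $s=m,m+N,\dots$ gives

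$$\Pr[\tau=\infty]\le\prod_{l\ge1}\Bigl(1-\frac{\kappa^N}{m+lN}\Bigr)=0.$$

Condition on the value of $\tau$ and apply (8) from that time, using $\varepsilon_\tau\le\varepsilon_m$. This yields

$$(9)\quad \Pr[X^*(n)\notin G]\le\Pr[\tau>n]+2\varepsilon_m/v(g).$$

Letting $n\to\infty$ and then $m\to\infty$ proves (a).

*Step 4: Identifying $G$.* Write $\asymp$ for equality up to positive constant factors as $\beta\to\infty$. The positive exponential sum $w_\beta(i)$ has a leading term, so $w_\beta(i)\asymp e^{\beta(a(i)-U(i))}$ for some real $a(i)$. By (4), the flow along an arc $i\to j$ of height $h$ is

$$w_\beta(i)P_\beta(i,j)\asymp e^{\beta(a(i)-h)}.$$

Let $A$ be the set on which $a$ takes its largest value $\bar a$, and suppose that $A\ne\Omega^*$. By irreducibility some arc leaves $A$. Let $H$ be the least height of such an arc. Every arc entering $A$ also has height at least $H$, since its return path in (5) must leave $A$.

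The flow out of $A$ is therefore $\asymp e^{\beta(\bar a-H)}$. The flow into $A$ is $o(e^{\beta(\bar a-H)})$, because it comes from states with $a(i)<\bar a$. But the two flows are equal, since $w_\beta$ is invariant. This contradiction shows that $w_\beta(i)\asymp e^{\beta(\bar a-U(i))}$ for all $i$.

As $w_\beta$ has a finite nonzero limit, $\bar a=\min U$, and $G$ is the set of states of least energy. The two limits in (b) now follow from (a), since a contour that is not a local minimum lies outside $\Omega^M$.

*Part (c).* Under (6), every move of $R$ is an arc. By assumption 4, any two positions on a contour are then joined by a path that keeps the contour. This gives (5) for arcs within a contour.

For an arc $(x,p)\to(y,p')$ with $y\ne x$, assumptions 2 and 3 give $q_{(y,p),(x,p)}>0$. Go from $(y,p')$ to $(y,p)$ keeping $y$, take an arc to some $(x,p'')$, and go to $(x,p)$ keeping $x$. This path uses only the contours $x$ and $y$. ■

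**Proof of Theorem 3:** Steps 1, 2 and 4 did not use the lower bound on $T$. We replace Step 3 by a form of the argument of Connors and Kumar [2]. Fix $m$ with $\beta_m\ge1$, and let $\tau$ now be the first time $s\ge m$ with $X^*(s)\in G$. Then (9) holds with $\min_G v$ in place of $v(g)$, so it suffices to show that $\Pr[\tau=\infty]=0$.

Suppose not, and put $\mu_s(i)=\Pr[X^*(s)=i,\ \tau>s]$ for $s\ge m$. The total mass of $\mu_s$ is bounded away from zero, so $\sum_s\mu_s(k)e^{-d\beta_s}=\infty$ for some state $k$. Put $E=U(k)+d$ and

$$A=\Bigl\{i;\ \sum_s\mu_s(i)e^{-\beta_s(E-U(i))}=\infty\Bigr\}.$$

This set contains $k$ and is disjoint from $G$. By the definition of $d$, the least height $H$ of an arc leaving $A$ is at most $E$. By (5), all arcs entering $A$ have height at least $H$.

Let $O_s$ and $I_s$ be the sums of $\mu_s(i)P_{\beta_s}(i,j)$ over the arcs leaving and entering $A$. Then $O_s-I_s=\mu_s(A)-\mu_{s+1}(A)$. The weights $b_s=e^{-\beta_s(E-H)}\le1$ are nonincreasing, so summation by parts gives

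$$\sum_{s=m}^n b_s(O_s-I_s)\le1\qquad(n\ge m).$$

By (4) and the definition of $A$, however, $\sum_s b_sI_s<\infty$, while a leaving arc of height $H$ makes $\sum_s b_sO_s=\infty$. This is a contradiction. ■
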